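# Monotone operators in place of the duality mapping: stable projections without reflexivity and the critical exponent three

Claude

*Autonomous unpublished manuscript*

**Keywords** Generalized $f$-projection; Maximal monotone operator; Mixed equilibrium problem; Hölder selection; Superreflexive space

**Abstract** For every $q>3$ we construct, on a separable nonreflexive Banach space, a maximal monotone operator that is everywhere defined, surjective, bounded on bounded sets and uniformly monotone of power type $q$. Used in place of the duality mapping, it defines a projection onto every nonempty closed convex set. On subsets of the unit ball, the selected point is Hölder continuous in the Hausdorff metric with exponent $1/q$, which is best possible in this space. In contrast, the usual generalized $f$-projection, with $f$ finite on an open set, can be uniformly continuous in the set only in a superreflexive space. The number 3 is critical: if an operator whose domain has an interior point is uniformly monotone of power type $q<3$, for instance strongly monotone, then the space has an equivalent uniformly convex norm. At $q=3$ our construction loses a squared logarithm, and this endpoint is left open. On a suitably renormed reflexive subspace that is not superreflexive, the new projection gives a strongly convergent shrinking method for the common element problem of Zhang, Su and Cheng.

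**Mathematics Subject Classification:** 47H05; 47J20; 47J25; 46B10; 54C65

## 1. Introduction

Shrinking projection methods [3] obtain norm convergence by selecting one point from each member of a decreasing sequence of convex sets. Zhang, Su and Cheng [1] use such a method to approximate a common solution of a monotone inclusion, a generalized mixed equilibrium problem and a fixed point problem. They work in a uniformly convex and uniformly smooth Banach space, and select points by the generalized $f$-projection of Wu and Huang [2].

Let $E$ be a smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a closed convex set $C$, a proper lower semi-continuous convex function $f$ and $\rho>0$, the generalized $f$-projection $x=\Pi_C^f x_0$ minimizes $\phi(\cdot,x_0)+2\rho f$ over $C$. Equivalently,
$$\langle y-x,Jx-Jx_0\rangle+\rho f(y)-\rho f(x)\ge0,\qquad\forall\,y\in C. \tag{1.1}$$

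Convergence of shrinking methods needs less than uniform convexity, as Kimura and Takahashi [4] showed. The geometry of $E$ also enters at a more basic level: reflexivity makes (1.1) solvable, and uniform convexity makes its solution uniformly stable. But (1.1) is meaningful with any monotone operator in place of $J$. We ask whether these geometric conditions belong to the problem, or only to the choice of a gradient.

**Definition 1.1.** Let $q\ge2$. An operator $\mathcal J:E\to2^{E^*}$ is a *$q$-regularizer* if there are $\kappa,L>0$ such that:

(R1) $\langle x-y,x^*-y^*\rangle\ge\kappa\|x-y\|^q$ whenever $x^*\in\mathcal Jx$ and $y^*\in\mathcal Jy$;

(R2) $\|x^*\|\le L\|x\|^{q-1}$ whenever $x^*\in\mathcal Jx$;

(R3) the inclusion $0\in\mathcal Jx+\partial\psi(x)$ has a solution for every proper lower semi-continuous convex function $\psi$ on $E$.

The model is the gradient of $\|x\|^q/q$ on $L^q$. For gradients, the geometric conditions cannot be avoided. By James's theorem [5], the duality mapping is onto only in reflexive spaces, and Orihuela and Ruiz Galán [6] extended this principle to coercive functions. Borwein, Guirao, Hájek and Vanderwerff [7] showed that a continuous uniformly convex function exists only on a space with an equivalent uniformly convex norm.

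There is a parallel question for *selectors*, that is, mappings $K\mapsto s(K)\in K$ on nonempty closed convex sets with the Hausdorff metric $d_H$. In $\mathbb R^d$ the Steiner point has the least Lipschitz constant, which grows like $\sqrt d$ [8]. On subsets of a ball, the metric projection is $1/2$-Hölder in a Hilbert space [9] and uniformly continuous in a uniformly convex space (see [10]). Skaletskii obtained uniformly continuous selectors on such sets under uniform normal structure (see [11]), a condition that implies reflexivity [12]. We know of no earlier nonreflexive example.

Our results are as follows.

1. For every $q>3$, a separable nonreflexive space $E_q$ carries a $q$-regularizer (Theorem 3.1). Thus neither James's theorem nor the renorming theorem extends from subdifferentials to monotone operators.
2. For $q<3$, condition (R1) alone, on a domain with an interior point, forces superreflexivity (Theorem 3.2 and Corollary 3.3). At $q=3$ we obtain (R1) up to a squared logarithm. We do not decide whether that loss is necessary.
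3. The closed convex subsets of the unit ball of $E_q$ have a $1/q$-Hölder selector, and no larger exponent is possible (Theorem 3.4 and Conclusion 4.4). Outside superreflexive spaces, minimizing a fixed nonconstant continuous convex function never gives a uniformly continuous selector (Theorem 3.5).
4. In a reflexive, smooth and locally uniformly convex space with a $q$-regularizer, the new projection can replace $\Pi_C^f$ in a shrinking method for the problem of [1] (Theorem 3.6). This step follows the pattern of [1,4].

The space $E_q$ is a version of the interpolation spaces between bounded variation and $\ell_\infty$ that Pisier and Xu [13] studied, following James's example [14]. The new ingredient is the operator. It is suggested by the identity
$$-\int(u^2-v^2)(u-v)'=\frac12\int(u-v)^2(u'+v')$$
for smooth increasing functions with the same end values. Such cubic quantities are familiar from entropy estimates for the Burgers equation. We were also guided by the work on symmetric random walks on the line in [15]. The use of Ramsey's theorem in Theorem 3.2 follows the method of Brunel and Sucheston [16].

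## 2. Preliminaries and lemmas

All spaces are real, $B_E$ is the closed unit ball of $E$, and $\mathbb N=\{0,1,\dots\}$.

**Lemma 2.1** [17]. *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Let $H:K\times K\to\mathbb R$ be continuous, convex in its second variable and zero on the diagonal. Then some $u\in K$ satisfies $H(u,v)\ge0$ for all $v\in K$.*

**Lemma 2.2** [18,19]. *For a Banach space $E$, the following are equivalent.*

(i) *$E$ is not superreflexive.*

(ii) *$E$ has no equivalent uniformly convex norm.*

(iii) *For some, equivalently every, $\theta\in(0,1)$, there are arbitrarily long finite sequences $(x_i)$ in $B_E$ with*
$$\operatorname{dist}\big(\operatorname{conv}\{x_i:i\le j\},\operatorname{conv}\{x_i:i>j\}\big)\ge\theta\quad\text{for all }j. \tag{2.1}$$

**Lemma 2.3** [20]. *Every Banach space $E$ has one of the following properties.*

(i) *For every $N$ there are $e_1,\dots,e_N\in B_E$ with $\|\sum a_ie_i\|\ge\frac12\sum|a_i|$ for all scalars $a_i$.*

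(ii) *There are $p>1$ and $\tau>0$ such that $\mathbb E\|\sum\varepsilon_iz_i\|\le\tau(\sum\|z_i\|^p)^{1/p}$ for all finite families $(z_i)$ in $E$, where the $\varepsilon_i$ are independent random signs.*

We recall the setting of [1], which is needed only for Theorem 3.6. A mapping $S:C\to C$ with a fixed point is *relatively quasi-nonexpansive* if $\phi(v,Sx)\le\phi(v,x)$ for all $x\in C$ and $v\in\operatorname{Fix}(S)$. A family $\{S_n\}$ is *uniformly closed* if $x_n\to p$ and $x_n-S_nx_n\to0$ imply $p\in\bigcap_n\operatorname{Fix}(S_n)$. For a bifunction $\Theta:C\times C\to\mathbb R$, the usual conditions are:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta((1-t)x+tz,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semi-continuous.

Write $EP(\Theta)=\{x\in C:\Theta(x,y)\ge0\ \ \forall y\in C\}$. The generalized mixed equilibrium problem of [1] has this form.

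**Lemma 2.4** (see [1, Section 2]). *Let $E$ be smooth, strictly convex and reflexive, $C\subset E$ nonempty, closed and convex, and $r>0$. Let $T$ be maximal monotone and let $\Theta$ satisfy (A1)–(A4). Then $J_r=(J+rT)^{-1}J$ is single-valued on $E$, and for each $x\in E$ exactly one $z=K_rx\in C$ satisfies*
$$\Theta(z,y)+r^{-1}\langle y-z,Jz-Jx\rangle\ge0,\qquad\forall\,y\in C.$$
*Moreover, $\phi(v,J_rx)\le\phi(v,x)$ for $v\in T^{-1}0$, and $\phi(v,K_rx)\le\phi(v,x)$ for $v\in EP(\Theta)$. These two solution sets, and the fixed point set of a relatively quasi-nonexpansive mapping, are closed and convex.*

**Lemma 2.5.** *A monotone operator satisfying (R3) is everywhere defined, surjective and maximal monotone. The existence of a $q$-regularizer passes to equivalent norms and to closed subspaces.*

**Proof.** For the domain, apply (R3) to the indicator function of a point. For the range, apply it to a continuous linear functional.

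Let $(x,x^*)$ be monotonically related to the graph. Applying (R3) to $\frac12\|\cdot-x\|^2-x^*$ gives $y$ and $y^*\in\mathcal Jy$ with $x^*-y^*\in\partial(\frac12\|\cdot\|^2)(y-x)$. Then $0\le\langle y-x,y^*-x^*\rangle=-\|y-x\|^2$, so $(y,y^*)=(x,x^*)$.

A change of norm only changes $\kappa$ and $L$. For a closed subspace, restrict the functionals in $\mathcal Jx$ to it, and extend $\psi$ by $+\infty$. □

We now define the space. Fix $q\ge3$. A real sequence $u$ indexed by $\mathbb N$ is identified with its piecewise affine interpolant on $[0,\infty)$, and
$$V(u)=\sum_i|u(i+1)-u(i)|=\int_0^\infty|u'|.$$
If $u$ tends to zero, then $\|u\|_\infty\le V(u)$. For a family of sequences $\mathbf u=(u_k)_{k\in\mathbb Z}$, put
$$c(\mathbf u)=\sum_k2^{k(q-1)}V(u_k).$$
Let $U$ be the convex set of families such that every $u_k$ tends to zero, $\|u_k\|_\infty\le2^k$, and $c(\mathbf u)<\infty$. For $\mathbf u\in U$,
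$$\|u_k\|_\infty\le\min\{2^k,\,2^{-k(q-1)}c(\mathbf u)\}, \tag{2.2}$$
so $Q\mathbf u=\sum_ku_k$ converges uniformly to a null sequence. We call $\mathbf u$ a *lift* of $Q\mathbf u$. Let $U^n$ be the finite-dimensional compact convex set of those $\mathbf u\in U$ for which $u_k(i)=0$ unless $|k|\le n$ and $i\le n$.

The set $B=Q\{\mathbf u\in U:c(\mathbf u)\le1\}$ is convex and symmetric. The bijection $(u_k)\mapsto(2u_{k-1})$ of $U$ multiplies $Q$ by $2$ and $c$ by $2^q$. Hence
$$2^sB=Q\{\mathbf u\in U:c(\mathbf u)\le2^{sq}\},\qquad s\in\mathbb Z. \tag{2.3}$$

**Definition 2.6.** $E_q$ is the linear space $Q(U)$, and $\|\cdot\|$ is the Minkowski functional of $B$.

**Lemma 2.7.** *$E_q$ is a separable nonreflexive Banach space with the following properties.*

(i) *$\|Q\mathbf u\|\le2c(\mathbf u)^{1/q}$, and every $x$ has a lift with $c(\mathbf u)\le(2\|x\|)^q$.*

(ii) *$\|x\|_\infty\le2\|x\|$. Every null sequence of finite variation lies in $E_q$ and satisfies $\|x\|\le V(x)$.*

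(iii) *If $\mathbf u^{[n]}\in U^n$ is the truncation of $\mathbf u\in U$, then $c(\mathbf u-\mathbf u^{[n]})\to0$. Also, $x1_{[0,n]}\to x$ for every $x\in E_q$.*

(iv) *If $x_1,\dots,x_N$ are supported in disjoint intervals of $\mathbb N$, then $\|\sum x_j\|^q\le3\cdot4^q\sum\|x_j\|^q$.*

(v) *A bounded sequence in $E_q$ that converges coordinatewise to an element of $E_q$ converges weakly to it.*

**Proof.** Part (i) follows from (2.3). If $c(\mathbf u)\le1$, then $\|Q\mathbf u\|_\infty\le\sum_{k<0}2^k+\sum_{k\ge0}V(u_k)\le2$. A null sequence with $V(x)\le1$ has the lift whose only nonzero term is $u_0=x$. This proves (ii).

The set $\{\mathbf u\in U:c(\mathbf u)\le1\}$ is stable under infinite convex combinations. So for $x_j\in B$, the series $\sum_{j\ge1}2^{-j}x_j$ converges coordinatewise to a point of $B$, and its $n$th tail lies in $2^{-n}B$. Hence $E_q$ is complete. The vectors $1_{[0,n]}$ lie in $B$ and converge coordinatewise to $1\notin E_q$, so $E_q$ is not reflexive.

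Since $V(u_k1_{(n,\infty)})\le2\int_n^\infty|u_k'|$, dominated convergence gives (iii), and separability follows.

For (iv), choose lifts as in (i), restrict them to the respective intervals, and add them. The sum lies in $U$, and restriction multiplies $c$ by at most 3.

If (v) failed, there would be a bounded, coordinatewise null sequence $(x_n)$ and a functional $x^*$ with $\langle x_n,x^*\rangle\ge2$. By (iii), after passing to a subsequence and truncating, we obtain a bounded sequence with supports in disjoint intervals on which $x^*\ge1$. By (iv), a sum of $N$ of its terms has norm $O(N^{1/q})$, which is a contradiction. □

For $\mathbf u,\mathbf v\in U$, define
$$\begin{aligned}
R(\mathbf u,\mathbf v)&=\sum_k2^{k(q-3)}\int_0^\infty\Big[(2u_kv_k-u_k^2)|u_k'|-u_k^2|v_k'|\Big],\\
F(\mathbf u,\mathbf v)&=2c(\mathbf v)-2c(\mathbf u)+R(\mathbf u,\mathbf v),\\
D(\mathbf u,\mathbf v)&=\sum_k2^{k(q-3)}\int_0^\infty(u_k-v_k)^2\big(|u_k'|+|v_k'|\big).
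\end{aligned}$$
These series converge absolutely. This uses only the bounds $2^k$ and the finiteness of $c$, so $R$ is also defined when the sequences do not tend to zero.

**Lemma 2.8.** *The bifunction $F$ vanishes on the diagonal, is convex in its second variable, and satisfies*
$$F(\mathbf u,\mathbf v)+F(\mathbf v,\mathbf u)=-D(\mathbf u,\mathbf v), \tag{2.4}$$
$$F(\mathbf u,\mathbf v)\le2c(\mathbf v)-c(\mathbf u). \tag{2.5}$$
*If $\mathbf u^n,\mathbf u\in U$ and $c(\mathbf u^n-\mathbf u)\to0$, then $F(\mathbf u^n,\mathbf v)\to F(\mathbf u,\mathbf v)$.*

**Proof.** The $k$th term of $F$ is $2^{k(q-3)}$ times the integral of
$$(2\cdot4^k-u_k^2)|v_k'|+(2u_kv_k-u_k^2-2\cdot4^k)|u_k'|.$$
This vanishes for $v_k=u_k$, and it is convex in $v_k$ because $u_k^2\le4^k$. When we add the same expression with $u_k$ and $v_k$ exchanged, the coefficients of $|u_k'|$ and $|v_k'|$ both become $-(u_k-v_k)^2$. This gives (2.4). Inequality (2.5) follows from $2u_kv_k-u_k^2\le v_k^2\le4^k$.

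For the last statement, replacing $|(u_k^n)'|$ by $|u_k'|$ changes $F(\mathbf u^n,\mathbf v)$ by at most $5c(\mathbf u^n-\mathbf u)$. Since $u_k^n\to u_k$ uniformly for each $k$, dominated convergence finishes the proof. □

**Lemma 2.9.** *Let $\mathbf u,\mathbf v\in U$ and $D=D(\mathbf u,\mathbf v)$. If $q>3$, then $\kappa\|Q\mathbf u-Q\mathbf v\|^q\le D$, where $\kappa>0$ depends only on $q$. If $q=3$, then for every integer $N\ge1$,*
$$\|Q\mathbf u-Q\mathbf v\|\le2N^{2/3}D^{1/3}+6\cdot4^{-N/3}\big(c(\mathbf u)+c(\mathbf v)\big)^{1/3}. \tag{2.6}$$

**Proof.** Put $h_k=u_k-v_k$, so that $|h_k|\le2^{k+1}$. For $l\le k$, define the sequence
$$h_{k,l}(i)=\operatorname{sgn}h_k(i)\cdot\min\{(|h_k(i)|-2^l)_+,\,2^l\}.$$
Then $h_k=\sum_{l\le k}h_{k,l}$, and at each coordinate all terms have the same sign. Moreover,
$$V(h_{k,l})\le\int_{\{2^l<|h_k|<2^{l+1}\}}|h_k'|.$$
Therefore $V(h_{k,l})\le V(h_k)$ and $\sum_{l\le k}4^lV(h_{k,l})\le\int h_k^2|h_k'|$.

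For $r\ge0$, let $\mathbf w^r=(h_{l+r,l})_{l\in\mathbb Z}$ and $c_r=c(\mathbf w^r)$. The last two estimates give
$$c_r\le2^{-r(q-1)}\big(c(\mathbf u)+c(\mathbf v)\big),\qquad\sum_{r\ge0}2^{r(q-3)}c_r\le D. \tag{2.7}$$
Thus $\mathbf w^r\in U$, and $\sum_rQ\mathbf w^r$ converges in $E_q$. By absolute convergence at each coordinate, its sum is $Q\mathbf u-Q\mathbf v$. Hence
$$\|Q\mathbf u-Q\mathbf v\|\le2\sum_{r\ge0}c_r^{1/q}.$$
For $q>3$, use $c_r\le2^{-r(q-3)}D$. For $q=3$, use Hölder's inequality for $r<N$ and the first estimate in (2.7) for $r\ge N$. □

## 3. Main results

**Theorem 3.1.** *Let $q\ge3$. Define $\mathcal J:E_q\to2^{E_q^*}$ by letting $x^*\in\mathcal Jx$ if and only if $x$ has a lift $\mathbf u$ such that*
$$F(\mathbf u,\mathbf v)\ge\langle Q\mathbf v-x,x^*\rangle,\qquad\forall\,\mathbf v\in U. \tag{3.1}$$
*Then $\mathcal J$ is maximal monotone, everywhere defined and surjective, and it satisfies (R2) and (R3). If $q>3$, it is a $q$-regularizer. If $q=3$, there is $\kappa>0$ such that, for $x\ne y$, $x^*\in\mathcal Jx$ and $y^*\in\mathcal Jy$,*
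$$\langle x-y,x^*-y^*\rangle\ge\kappa\|x-y\|^3\Big(1+\log\frac{\|x\|+\|y\|}{\|x-y\|}\Big)^{-2}. \tag{3.2}$$

**Proof.** *First, we prove the inequalities.* Let $x^*\in\mathcal Jx$, with lift $\mathbf u$. By (3.1), (2.5) and Lemma 2.7(i),
$$c(\mathbf u)+\langle y-x,x^*\rangle\le2^{q+1}\|y\|^q,\qquad\forall\,y\in E_q.$$
Hence $c(\mathbf u)\le2^{q+1}\|x\|^q$, and $r\|x^*\|\le2^{q+1}(\|x\|+r)^q$ for all $r>0$. Taking $r=\|x\|$, or $r\to0$ if $x=0$, gives (R2).

If also $y^*\in\mathcal Jy$, with lift $\mathbf v$, then adding the two inequalities (3.1) and using (2.4) yields
$$\langle x-y,x^*-y^*\rangle\ge D(\mathbf u,\mathbf v).$$
For $q>3$, Lemma 2.9 gives (R1). For $q=3$, we have $c(\mathbf u)+c(\mathbf v)\le16(\|x\|+\|y\|)^3$. Taking the least $N$ for which the last term of (2.6) is at most $\|x-y\|/2$ gives (3.2).

Since $F(0,\mathbf v)\ge0$, we have $0\in\mathcal J0$. In both cases, therefore,
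$$\langle x,x^*\rangle\ge\kappa\|x\|^q\qquad(x^*\in\mathcal Jx). \tag{3.3}$$
By Lemma 2.5, it remains to prove (R3). Until the last step, assume that $\psi$ is convex and $M$-Lipschitz on $E_q$.

*Second, we solve finite-dimensional mixed equilibrium problems.* Lemma 2.1 gives $\mathbf u^n\in U^n$ with
$$F(\mathbf u^n,\mathbf v)+\psi(Q\mathbf v)-\psi(Q\mathbf u^n)\ge0,\qquad\forall\,\mathbf v\in U^n.$$
The choice $\mathbf v=0$ and (2.5) give $c(\mathbf u^n)\le2Mc(\mathbf u^n)^{1/q}$, so $c(\mathbf u^n)$ is bounded. Restrict $n$ to a subsequence along which
$$\mathbf u^n\to\mathbf w\ \text{entrywise},\qquad c(\mathbf u^n)\to\gamma,\qquad\psi(Q\mathbf u^n)\to\beta.$$
Then $\|w_k\|_\infty\le2^k$ and $c(\mathbf w)\le\gamma$. In particular, $a_k=\lim_{i\to\infty}w_k(i)$ exists for each $k$.

Fix $\mathbf v\in\bigcup_mU^m$. By (2.4), $F(\mathbf v,\mathbf u^n)\le\psi(Q\mathbf v)-\psi(Q\mathbf u^n)$ for large $n$. The function $R(\mathbf v,\cdot)$ depends continuously on finitely many entries. Hence
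$$2\gamma-2c(\mathbf v)+R(\mathbf v,\mathbf w)\le\psi(Q\mathbf v)-\beta,\qquad\forall\,\mathbf v\in\textstyle\bigcup_mU^m. \tag{3.4}$$

*Third, we show that every $a_k$ is zero.* This step replaces weak compactness. Given $N$, choose indices $N\le n_1<\dots<n_N$ from the subsequence so that, for $j<N$,
$$|u_k^{n_{j+1}}(t)-w_k(t)|\le2^k/N\quad\text{on }\Omega_j,$$
where $\Omega_j=\{(k,t):|k|\le n_j,\ 0\le t\le n_j+1\}$. Put $\mathbf v^N=N^{-1}\sum_j\mathbf u^{n_j}$. Then $\mathbf v^N\to\mathbf w$ entrywise. By convexity, $\limsup c(\mathbf v^N)\le\gamma$ and $\limsup\psi(Q\mathbf v^N)\le\beta$. So (3.4) gives
$$\limsup_{N\to\infty}R(\mathbf v^N,\mathbf w)\le0. \tag{3.5}$$

Fix $(k,t)$, and let $j$ be the first index with $(k,t)\in\Omega_j$. In the average defining $v_k^N(t)$, the terms before the $j$th vanish, and those after it are within $2^k/N$ of $w_k(t)$. If there is no such $j$, then $v_k^N(t)=0$. In either case,
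$$|v_k^N(t)-\theta w_k(t)|\le2^{k+1}/N\quad\text{for some }\theta\in[0,1].$$
Consequently,
$$p_k^N:=2v_k^Nw_k-(v_k^N)^2=w_k^2-(w_k-v_k^N)^2\ge-8\cdot4^k/N,$$
and therefore
$$R(\mathbf v^N,\mathbf w)\ge\sum_k2^{k(q-3)}\int(p_k^N)_+|(v_k^N)'|-\sum_k2^{k(q-3)}\int(v_k^N)^2|w_k'|-\frac{8c(\mathbf v^N)}N. \tag{3.6}$$

We claim that, for each $k$,
$$\liminf_{N\to\infty}\int(p_k^N)_+|(v_k^N)'|\ge\int w_k^2|w_k'|+\frac{|a_k|^3}{24}. \tag{3.7}$$
For every integer $m$, the integral over $[0,m]$ converges to $\int_0^mw_k^2|w_k'|$. This settles the case $a_k=0$. Otherwise, by symmetry, suppose $a_k>0$, and take $m$ so large that $w_k>a_k/2$ on $[m,\infty)$. For large $N$, the function $v_k^N$ passes on $[m,\infty)$ from a value above $a_k/2$ to zero. Wherever $0\le v_k^N\le a_k/2$ on this half-line, we have $p_k^N\ge(v_k^N)^2$. So the half-line contributes at least $\int_0^{a_k/2}s^2\,ds=a_k^3/24$. Letting $m\to\infty$ proves (3.7).

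Apply Fatou's lemma to the first sum in (3.6), and dominated convergence to the second. We get
$$\liminf_{N\to\infty}R(\mathbf v^N,\mathbf w)\ge\frac1{24}\sum_k2^{k(q-3)}|a_k|^3.$$
By (3.5), all $a_k$ vanish. Thus $\mathbf w\in U$.

*Next, we show that $x=Q\mathbf w$ solves the inclusion.* By (2.2), $Q\mathbf u^n\to x$ coordinatewise. The convergence is weak by Lemma 2.7(v), so $\psi(x)\le\beta$. Since $c(\mathbf w)\le\gamma$, (3.4) gives
$$F(\mathbf v,\mathbf w)\le\psi(Q\mathbf v)-\psi(x)$$
for $\mathbf v\in\bigcup_mU^m$. Lemmas 2.7(iii) and 2.8 extend this to all $\mathbf v\in U$. With $\mathbf v_t=(1-t)\mathbf w+t\mathbf v$ and $0<t<1$, convexity yields
$$0=F(\mathbf v_t,\mathbf v_t)\le t(1-t)\big(\psi(Q\mathbf v)-\psi(x)\big)+tF(\mathbf v_t,\mathbf v).$$
Dividing by $t$ and letting $t\to0$, we obtain $F(\mathbf w,\mathbf v)+\psi(Q\mathbf v)-\psi(x)\ge0$.

The function $p(y)=\inf\{F(\mathbf w,\mathbf v):\mathbf v\in U,\ Q\mathbf v=y\}$ is convex, and
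$$p(x)=0,\qquad\psi(x)-\psi(y)\le p(y)\le2^{q+1}\|y\|^q.$$
So $p$ is continuous and $x$ minimizes $p+\psi$. Hence there is $x^*\in\partial p(x)$ with $-x^*\in\partial\psi(x)$. The first relation implies (3.1) for the lift $\mathbf w$, so $x^*\in\mathcal Jx$.

*Finally, let $\psi$ be any proper lower semi-continuous convex function.* Its subdifferential has nonempty graph, so fix $y^*\in\partial\psi(y)$. For $M>\|y^*\|$, the function
$$\psi_M(x)=\inf_z\{\psi(z)+M\|x-z\|\}$$
is convex and $M$-Lipschitz, $\psi_M\le\psi$, and $y^*\in\partial\psi_M(y)$. Choose $x$ and $x^*\in\mathcal Jx$ with $-x^*\in\partial\psi_M(x)$. Monotonicity of $\partial\psi_M$, (3.3) and (R2) give
$$\kappa\|x\|^q\le L\|y\|\,\|x\|^{q-1}+\|y^*\|\,\|x-y\|.$$
Thus $x$ and $x^*$ are bounded independently of $M$, and we may fix $M$ with $\|x^*\|<M$.

Let $(z_j)$ be a minimizing sequence for $\psi_M(x)$. Since $\psi(z_j)\ge\psi_M(x)-\|x^*\|\,\|z_j-x\|$, we have $z_j\to x$. Lower semi-continuity gives $\psi(x)=\psi_M(x)$, and hence $-x^*\in\partial\psi(x)$. □

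The next theorem shows that the cubic order in (3.2) is a barrier for every operator on every space that is not superreflexive.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $E$ be a Banach space that is not superreflexive, and let $A:B_E\to E^*$ be any mapping with $\|Ax\|\le M$ on $B_E$. Then, for $0<t<1/4$,*
$$g(t):=\inf\{\langle x-y,Ax-Ay\rangle:x,y\in B_E,\ \|x-y\|\ge t\}\le C_0Mt^3.$$

**Proof.** We may assume that $M=1$. The function $g$ is nondecreasing.

*First, suppose that Lemma 2.3(i) holds.* Index the vectors $e_v$ by the vertices of the cube $\{0,1\}^{4n}$. Let $P$ denote averaging over neighbouring vertices, and put $y=n^{-1}\sum_{j=0}^{n-1}P^je$. Then $y_v\in B_E$ and $\|y_v-(Py)_v\|\le2/n$.

A random walk of fewer than $n$ steps changes a given coordinate with probability at most $1/4$. So if $v$ and $w$ are neighbours, the coefficient vectors of $y_v$ and $y_w$ have $\ell_1$-distance at least 1, and $\|y_v-y_w\|\ge1/2$. Averaging over ordered pairs of neighbours gives
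$$g(1/2)\le2\,\mathbb E_v\langle y_v-(Py)_v,Ay_v\rangle\le4/n.$$
Hence $g(t)\le0$. From now on, assume that Lemma 2.3(ii) holds.

*Second, we apply Ramsey's theorem.* Fix a large $n$, and take a very long sequence $(x_i)$ satisfying (2.1) with $\theta=1/2$. For an $n$-element index set $S$, put $x_S=n^{-1}\sum_{i\in S}x_i$. Colour $S$ by the list $(\langle x_i,Ax_S\rangle)_{i\in S}$. Colour each $(n+1)$-element set $S'$ by the list $(\langle x_i,Ax_{S'\setminus\{i\}}\rangle)_{i\in S'}$. The lists are ordered by index, and their entries are rounded to multiples of $1/n$.

There is a set of $2n$ indices that is homogeneous for both colourings. Relabel it as $\{1,\dots,2n\}$. We obtain $a_1,\dots,a_n,b_0,\dots,b_n\in[-1,1]$ such that, with error at most $1/n$,
$$\langle x_i,Ax_S\rangle\approx
\begin{cases}a_k,&\text{if }i\text{ is the }k\text{th element of }S,\\ b_k,&\text{if }i\notin S\text{ and exactly }k\text{ elements of }S\text{ precede }i.\end{cases} \tag{3.8}$$
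Put $\sigma_i=2a_i-b_{i-1}-b_i$.

*Next, we derive two inequalities.* For signs $\varepsilon_1,\dots,\varepsilon_n$, let $S_\varepsilon$ contain $2i-1$ when $\varepsilon_i=1$, and $2i$ otherwise. By (3.8), the mean of $\langle\varepsilon_i(x_{2i-1}-x_{2i}),Ax_{S_\varepsilon}\rangle$ is within $2/n$ of $\sigma_i/2$. Hence, for all $\lambda_i\in[0,1]$,
$$\sum_i\lambda_i\sigma_i\le2\,\mathbb E\Big\|\sum_i\varepsilon_i\lambda_i(x_{2i-1}-x_{2i})\Big\|+4\le4\tau n^{1/p}+4. \tag{3.9}$$

Let $m=\lceil2tn\rceil$, so that $m\le n/2$ for large $n$. For $0\le k\le n/2$, consider
$$S=\{1,\dots,k+m\}\cup\{k+2m+1,\dots,n+m\},$$
$$S'=\{1,\dots,k\}\cup\{k+m+1,\dots,n+m\}.$$
By (2.1), $\|x_S-x_{S'}\|\ge m/(2n)\ge t$. Evaluating $\langle x_S-x_{S'},Ax_S-Ax_{S'}\rangle$ by (3.8) gives
$$g(t)\le\frac1n\Big[\sum_{i=k+1}^{k+m}(b_{i-1}+b_i+\sigma_i)-m(b_k+b_{k+m})\Big]+\frac4n. \tag{3.10}$$

*Finally, we average over $k$.* Fix a nonnegative $\omega\in C^2(\mathbb R)$ with support in $[0,1/2]$ and integral 1. Put $\omega_k=\omega(k/n)$ and $W=\sum_k\omega_k$, so that $W/n\to1$. Multiply (3.10) by $\omega_k/W$ and sum over $k$.

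By (3.9), the terms $\sigma_i$ contribute at most $(4\tau n^{1/p}+4)/n$. The coefficient of $b_j$ is $\gamma_j/(nW)$, where
$$\gamma_j=\sum_{i=1}^m(\omega_{j-i+1}+\omega_{j-i})-m(\omega_j+\omega_{j-m}).$$
This expression vanishes when $\omega$ is affine. On $[(j-m)/n,j/n]$, the function $\omega$ differs from its affine interpolant by at most $\frac18\|\omega''\|_\infty(m/n)^2$. So $|\gamma_j|\le\|\omega''\|_\infty m^3/(4n^2)$, and
$$g(t)\le\frac{n+1}{nW}\cdot\frac{\|\omega''\|_\infty m^3}{4n^2}+\frac{4\tau n^{1/p}+8}n.$$
Letting $n\to\infty$ gives $g(t)\le2\|\omega''\|_\infty t^3$. □

**Corollary 3.3.** *Let $E$ be a Banach space, and let $T:E\to2^{E^*}$ satisfy (R1) with $2\le q<3$. If the domain of $T$ has an interior point, then $E$ has an equivalent uniformly convex norm. The corresponding statement is false for every $q>3$.*

**Proof.** A monotone operator is locally bounded at interior points of its domain [21]. After a translation and a dilation, a selection of $T$ is a bounded mapping on $B_E$ with $g(t)\ge\kappa't^q$ for some $\kappa'>0$. Theorem 3.2 and Lemma 2.2 give the first assertion. The second follows from Theorem 3.1. □

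We now substitute a regularizer for $J$ in (1.1).

**Theorem 3.4.** *Let $E$ be a Banach space with a $q$-regularizer $\mathcal J$, for example $E_q$ with $q>3$. Let $f$ be proper, convex and lower semi-continuous on $E$, let $\rho>0$, and let $C$ be a closed convex set that meets the domain of $f$. For each $x^*\in E^*$ there is exactly one point $x=P_C^fx^*$ in $C\cap\operatorname{dom}f$ such that, for some $\xi\in\mathcal Jx$,*
$$\langle y-x,\xi-x^*\rangle+\rho f(y)-\rho f(x)\ge0,\qquad\forall\,y\in C. \tag{3.11}$$
*Moreover,*
$$\kappa\|P_C^fx^*-P_C^fy^*\|^{q-1}\le\|x^*-y^*\|.$$
*If $C,C'\subset rB_E$ are nonempty, closed and convex, and $f$ is $\Lambda$-Lipschitz on $rB_E$, then*
$$\kappa\|P_C^fx^*-P_{C'}^fx^*\|^q\le2\big(Lr^{q-1}+\|x^*\|+\rho\Lambda\big)\,d_H(C,C').$$
*In particular, $s(C)=P_C^0\,0$ is a $1/q$-Hölder selector on the nonempty closed convex subsets of $B_E$.*

**Proof.** For existence, apply (R3) to the function equal to $\rho f-x^*$ on $C$ and to $+\infty$ elsewhere. Given solutions for $x^*$ and $y^*$, insert each in the inequality for the other, add, and use (R1). This gives the first estimate and uniqueness.

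Let $x,x'$ be the solutions for $C,C'$, and put $M=Lr^{q-1}+\|x^*\|+\rho\Lambda$. The left side of (3.11) is $M$-Lipschitz in $y\in rB_E$, so its value at $y=x'$ is at least $-Md_H(C,C')$. Add the corresponding inequality for $x'$ and use (R1). □

**Theorem 3.5.** *Let $E$ be a Banach space that is not superreflexive, and let $G$ be a nonconstant continuous convex function on an open ball $W$. Then there is $\varepsilon>0$ with the following property. For every $\delta>0$ there are segments $K,K'\subset W$ with $d_H(K,K')\le\delta$ such that every minimizer of $G$ on $K$ is at distance at least $\varepsilon$ from every minimizer on $K'$.*

*In particular, if $E$ is also smooth and strictly convex, then $K\mapsto\Pi_K^fx_0$ is not uniformly continuous on the segments of any open ball contained in $\operatorname{dom}f$.*

**Proof.** Choose $a,b\in W$ with $G(b)<G(a)$, and put $e=a-b$. On a small open ball $W_0$ around $a$ we have $G(x-e)<G(x)$. By convexity, $G$ is strictly increasing in the direction $e$ on $W_0$.

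Let $H$ be a closed linear hyperplane with $e\notin H$. Choose $\tau>0$, and then $r>0$, so small that for all $u\in rB_H$,
$$a+u\pm2\tau e\in W_0,\qquad G(a+u-\tau e)<G(a)<G(a+u+\tau e).$$
There is then a function $\varphi:rB_H\to(-\tau,\tau)$ such that, for $|s|\le2\tau$,
$$G(a+u-se)\le G(a)\iff s\ge\varphi(u). \tag{3.12}$$
It is convex because $G$ is.

The space $H$ is not superreflexive. Take $2^n$ vectors in $B_H$ satisfying (2.1) with $\theta=1/2$, multiply them by $r$, and form their averages over dyadic blocks of indices. These averages form a binary tree of depth $n$. Each node is the midpoint of its two children, which are at least $r/2$ apart. The mean of $\varphi$ over a level increases by at most $2\tau$ in total. Hence, for any $t\in(0,\tau)$, taking $n$ large gives $u,v\in rB_H$ with
$$\|u-v\|\ge r/2,\qquad\tfrac12\varphi(u)+\tfrac12\varphi(v)-\varphi\big(\tfrac{u+v}2\big)\le t^2.$$
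The function
$$d(\lambda)=(1-\lambda)\varphi(u)+\lambda\varphi(v)-\varphi((1-\lambda)u+\lambda v)$$
is concave and nonnegative on $[0,1]$, so $d\le2t^2$.

Put $y=a+u-\varphi(u)e$ and $z=a+v-\varphi(v)e$. The projection onto $H$ along $e$ is bounded, so $\|y-z\|\ge2\varepsilon$ for some $\varepsilon>0$ independent of $t$. Let $K=[y,z+te]$ and $K'=[y+te,z]$. Then $d_H(K,K')\le t\|e\|$.

A minimizer $(1-\lambda)y+\lambda(z+te)$ on $K$ has value at most $G(y)=G(a)$. By (3.12), $\lambda t\le d(\lambda)$, so $\lambda\le2t$. Thus the minimizers on $K$ are within $2t\operatorname{diam}W$ of $y$. In the same way, those on $K'$ are within $2t\operatorname{diam}W$ of $z$. Taking $t$ small proves the first assertion.

For the second, note that $\phi(\cdot,x_0)+2\rho f$ is strictly convex and continuous on the interior of $\operatorname{dom}f$. □

**Theorem 3.6.** *Let $E$ be a reflexive, smooth and locally uniformly convex Banach space with a $q$-regularizer, and let $C\subset E$ be closed and convex. Let $\{S_n\}$ be a uniformly closed family of relatively quasi-nonexpansive self-mappings of $C$, let $T$ be maximal monotone, and let $\Theta$ satisfy (A1)–(A4). Take $f,\rho,x^*$ as in Theorem 3.4, and assume that*
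$$\Gamma=EP(\Theta)\cap T^{-1}0\cap\bigcap_n\operatorname{Fix}(S_n)$$
*meets $\operatorname{dom}f$. Let $\inf r_n>0$, put $C_0=C$, and define*
$$\begin{aligned}
x_n&=P_{C_n}^fx^*,\\
C_{n+1}&=\{v\in C_n:\phi(v,w)\le\phi(v,x_n)\ \text{for } w=S_nx_n,\ J_{r_n}x_n,\ K_{r_n}x_n\}.
\end{aligned}$$
*Then $\{x_n\}$ converges strongly to $P_\Gamma^fx^*$.*

**Proof.** The conditions defining $C_{n+1}$ are affine in $v$, and they hold on $\Gamma$. So the sequence is well defined. Put $C_\infty=\bigcap C_n$ and $p=P_{C_\infty}^fx^*$, and let $\xi\in\mathcal Jp$ be as in (3.11).

First, we show that $x_n\to p$. The function $\chi(y)=\langle y-p,\xi-x^*\rangle+\rho f(y)-\rho f(p)$ is convex, lower semi-continuous and nonnegative on $C_\infty$. Inserting $p$ in the inequality for $x_n$ and using (R1) gives
$$\kappa\|x_n-p\|^q\le-\chi(x_n).$$
Since $\chi$ has a continuous affine minorant, $\{x_n\}$ is bounded. Its weak cluster points lie in $C_\infty$, so $\liminf\chi(x_n)\ge0$. Hence $x_n\to p$.

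Next, let $w_n$ be any one of $S_nx_n$, $J_{r_n}x_n$ and $K_{r_n}x_n$. Then $\phi(p,w_n)\le\phi(p,x_n)\to0$. It follows that $\|w_n\|\to\|p\|$ and $\langle p,Jw_n\rangle\to\|p\|^2$, so $\|p+w_n\|\to2\|p\|$. Local uniform convexity gives $w_n\to p$. Since $J$ is norm-to-weak continuous, $\eta_n=(Jx_n-Jw_n)/r_n$ tends weakly to zero.

Finally, we identify $p$. For $w_n=S_nx_n$, uniform closedness gives $p\in\bigcap\operatorname{Fix}(S_n)$. For $w_n=J_{r_n}x_n$, we have $\eta_n\in Tw_n$, and maximality gives $0\in Tp$. For $w_n=K_{r_n}x_n$, we have $\Theta(y,w_n)\le-\langle y-w_n,\eta_n\rangle$, so $\Theta(y,p)\le0$ for all $y\in C$. With $y_t=(1-t)p+ty$, conditions (A1) and (A4) give $\Theta(y_t,y)\ge0$, and (A3) gives $\Theta(p,y)\ge0$.

Thus $p\in\Gamma\subset C_\infty$, and (3.11) shows that $p=P_\Gamma^fx^*$. □

## 4. Examples

The first example compares the two projections in a space where both exist. The second shows that the exponent $1/q$ in Theorem 3.4 is optimal.

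**Example 1.** Let $q>3$, and put
$$Y_q=\{x\in E_q:x(n^2)=0\ \text{for all }n\in\mathbb N\},\qquad I_n=\{i\in\mathbb N:n^2<i<(n+1)^2\}.$$

**Conclusion 4.1.** *$Y_q$ is isomorphic to an $\ell_q$-sum of finite-dimensional spaces. In particular, it is reflexive and contains a copy of $\ell_q$.*

**Proof.** Let $x\in Y_q$, with a lift $\mathbf u$ as in Lemma 2.7(i). The sequences $\frac12(u_k-u_k(n^2))1_{I_n}$ form a lift of $\frac12x1_{I_n}$. The $k$th of them has variation at most $\int_{n^2}^{(n+1)^2}|u_k'|$. Therefore
$$\sum_n\|x1_{I_n}\|^q\le4^qc(\mathbf u)\le8^q\|x\|^q.$$
The reverse estimate, up to a constant, follows from Lemma 2.7(iii) and (iv). □

**Conclusion 4.2.** *$Y_q$ has no equivalent uniformly convex norm.*

**Proof.** The $2n$ vectors $\frac12 1_{(n^2,i]}$, $i\in I_n$, have variation 1. By Lemma 2.7(ii), they lie in the unit ball and satisfy (2.1) with $\theta=1/4$. Apply Lemma 2.2. □

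**Conclusion 4.3.** *$Y_q$ has an equivalent norm for which Theorems 3.4 and 3.6 apply. On the other hand, take any equivalent smooth and strictly convex norm, any $x_0$ and $\rho$, and any proper lower semi-continuous convex $f$ that is finite on an open ball. Then $K\mapsto\Pi_K^fx_0$ is not uniformly continuous on the segments of that ball.*

**Proof.** A separable reflexive space has an equivalent smooth and locally uniformly convex norm [22]. By Theorem 3.1 and Lemma 2.5, $Y_q$ has a $q$-regularizer in this norm. The second assertion follows from Conclusion 4.2 and Theorem 3.5. □

**Example 2.** For $n\ge4$ and $\varepsilon\in\{-1,1\}^n$, let
$$K_\varepsilon=\Big\{z\in[-1,1]^n:\sum_i\varepsilon_iz_i\ge n/2\Big\}.$$
The sets $n^{-1/q}K_\varepsilon$ lie in the unit ball of $\ell_q$.

**Conclusion 4.4.** *For $q>3$, the largest Hölder exponent of a selector on the nonempty closed convex subsets of the unit ball of $E_q$, or of $Y_q$, is exactly $1/q$.*

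**Proof.** Theorem 3.4 attains $1/q$. For the converse, by Conclusion 4.1 it suffices to consider selectors on the unit ball of $\ell_q$. We use the standard device of changing one sign at a time.

Suppose that $\varepsilon'$ differs from $\varepsilon$ in one coordinate. If $z\in K_\varepsilon$, then $(1-4/n)z+(4/n)\varepsilon'\in K_{\varepsilon'}$. Hence the Hausdorff distance in $\ell_q$ between $n^{-1/q}K_\varepsilon$ and $n^{-1/q}K_{\varepsilon'}$ is at most $8/n$.

Let a selector choose the point $n^{-1/q}z(\varepsilon)$ from $n^{-1/q}K_\varepsilon$, and let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$th sign changed. Averaging over all signs gives
$$\frac n2\le\mathbb E\sum_i\varepsilon_iz_i(\varepsilon)=\frac12\sum_i\mathbb E\,\varepsilon_i\big(z_i(\varepsilon)-z_i(\varepsilon^{(i)})\big).$$
So $|z_i(\varepsilon)-z_i(\varepsilon^{(i)})|\ge1$ for some $i$ and $\varepsilon$. We have found two sets at distance at most $8/n$ whose selected points are at least $n^{-1/q}$ apart. Letting $n\to\infty$ excludes every exponent greater than $1/q$. □
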